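# Rationing Attention: The Exact Width Exponent of Gated-Convolution Hybrids for Multi-Hop Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated-convolution language models recall poorly, and a few attention layers repair most of the damage. We determine what each such layer is worth on *chain recall*, the extension of multi-query associative recall (MQAR) in which keys are distinct and a value may refer to an earlier key. Consider causal hybrids on $N$ tokens with $A\le\log_2\log_2N$ attention layers and polylogarithmic depth and precision. We prove that the least width that resolves chains of arbitrary length is $N^{1/2^A}$, up to polylogarithmic factors. The lower bound holds on average and allows any interleaving of attention with long convolutions and with recurrences whose state is comparable to the width. The matching construction is a causal BaseConv backbone, with position-dependent biases, followed by $A$ layers of exact-match attention. At sufficiently large polylogarithmic width, $\log_2\log N-\log_2\log\log N\pm O(1)$ attention layers are therefore necessary and sufficient. In the same backbone-first layout, with hard attention, a recurrent backbone of polylogarithmic state and width needs $\Omega(\log N/\log\log N)$ attention layers, which is exponentially more.

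## 1 Introduction

Arora et al. [1] traced most of the quality gap between gated convolutions and attention to associative recall. In their MQAR experiments, gated convolutions needed width linear in the sequence length. In their language models, three attention layers in a deep convolutional backbone removed the gap. This leaves a design question: *how much attention does a gated-convolution model need?*

MQAR cannot answer it, because one lookup solves the task. Recall in text and code is often indirect: a name stands for another name, which stands for a value. For example:

$$\underbrace{\texttt{A=4}\quad\texttt{B=3}}_{\textbf{Literals}}\quad\underbrace{\texttt{C=A}\quad\texttt{D=C}\quad\texttt{E=B}\quad\texttt{F=D}}_{\textbf{References}}\quad\longrightarrow\quad 4,\,3,\,4,\,4,\,3,\,4$$

Attention follows $k$ references in about $\log_2k$ layers by pointer doubling [3], so the longest chains take about $\log_2N$ layers. Polynomial lower bounds on related tasks are known for Transformers [4] and for recurrent hybrids [5, 6]. These results do not say whether long convolutions can replace any of the attention layers. We show that they can replace almost all of them, and we find how many must remain.

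**Each attention layer takes the square root of the required width.** For causal hybrids of polylogarithmic depth and precision, we prove the following widths necessary and sufficient, up to polylogarithmic factors (Corollary 5.3).

| Attention layers | 0 | 1 | 2 | 3 | $A$ | $\lfloor\log_2\log_2N\rfloor$ |
|---|---|---|---|---|---|---|
| Width for chains of any length | $N$ | $N^{1/2}$ | $N^{1/4}$ | $N^{1/8}$ | $N^{1/2^A}$ | $1$ |

The first entry is the linear scaling observed in [1]. The cost saturates in the chain length: with $A$ attention layers, $N-1$ hops are essentially no harder than $2^A$ hops.

**Causality limits every backbone.** A convolution can read the whole past, but the receiving position cannot choose what it is sent. Using only this property and finite precision, we show that a hybrid well below the threshold is close to chance on random chains of $2^A$ hops (Theorem 4.1).

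**Gated convolutions attain the limit.** A causal convolutional model can use later positions as workspace for processing earlier ones (Lemma 5.1). This resolves all hops within one distance scale and leaves attention only the hops between scales (Theorem 5.2). A small-state recurrence placed before hard attention cannot do the same (Theorem 5.4).

## 2 Background and Preliminaries

Appendix A discusses related work. Positions are $0,\dots,N-1$ with $N\ge4$. Logarithms are base 2, and $\tilde O,\tilde\Theta$ hide fixed powers of $\log N$.

**Gated convolutions.** The BaseConv layer of [1] maps $u\in\mathbb R^{N\times d}$ to
$$y=(uW+b_1)\odot(h*u+b_2),$$
where $W\in\mathbb R^{d\times d}$ and $h,b_1,b_2\in\mathbb R^{N\times d}$. We require the convolution to be causal: $(h*u)[i]=\sum_{j\le i}h[i-j]\odot u[j]$.

**Attention.** A softmax head at position $i$ averages the values at positions $j\le i$. A *hard* head returns the value with the highest score, breaking ties by a fixed order on positions. Precision $p$ means that parameters, activations, scores and unnormalized attention weights are $p$-bit fixed-point numbers, and that sums are accumulated exactly before rounding.

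**Hybrids.** Our main lower bound uses only the following description of a layer.

**Definition 2.1 (Hybrid and budget).** Consider a causal map on sequences.

- It is a *backbone layer of cost $b$* if, for every interval $I$, its outputs on $I$ are determined by its inputs on $I$ and a message of $b|I|$ bits computed from its inputs before $I$.
- It is an *attention layer of cost $b$* if, for all $x\le i$, its output at $i$ is determined by its inputs on $[x,i]$ and a message of $b$ bits computed from its inputs before $x$ *and its input at $i$*.

A *hybrid* is a composition of such layers in any order. Its *budget* is the sum of their costs.

Token-wise maps, even arbitrary position-dependent ones, are backbone layers of cost $0$. A convolution is a backbone layer of cost $O(d(p+\log N))$: the message lists the partial sums over positions before $I$. A recurrence is a backbone layer whose cost is its state size in bits.

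Softmax and hard attention of total head dimension $d$ are attention layers of cost $O(d(p+\log N))$. The message holds each head's partial numerator and denominator, or its best candidate. Thus an $L$-layer model built from these parts, with recurrent states of $O(dp)$ bits, has budget
$$B=O\big(Ld(p+\log N)\big).\tag{1}$$

## 3 Identifying the chain recall problem

Fix keys of $\kappa$ bits, with $\log N\le\kappa=O(\log N)$, and a set $V$ of literals, with $2\le|V|\le N^{O(1)}$.

**Definition 3.1 (Chain recall).** Each token consists of a key and a content. The keys are distinct. A content is either a literal or the key of an earlier token. Following these references from token $i$ gives its *chain*, which ends at a literal $\mathrm{ans}(i)$. The task is to output $\mathrm{ans}(i)$ at every position $i$. In *$k$-hop* chain recall, no chain follows more than $k$ references.

The case $k=1$ is MQAR with each key-value pair packed into one token. The general case is a form of variable tracking [7]. The baseline is pointer doubling, as in [3].

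**Proposition 3.2 (Attention).** If $k<2^A$, then $A$ attention layers of width and precision $\tilde O(1)$, with token-wise maps, solve $k$-hop chain recall.

The question is what happens from $k=2^A$ onward.

## 4 Explaining the chain recall problem

**Theorem 4.1 (Lower bound for every backbone).** Let $0\le A\le\log\log N$, $K=2^A$ and $D=\lfloor N^{1/K}\rfloor-1$. There is a distribution on $K$-hop inputs on which every hybrid with $A$ attention layers and budget at most $B$, where $B\ge1$, is correct at the last position with probability at most
$$\frac1{|V|}+K^2\sqrt{\frac BD}.$$
In particular, an advantage of $\varepsilon$ over chance requires $B\ge\varepsilon^2N^{1/2^A}/(3\cdot16^A)$.

The hard inputs have levels of sizes $1,D,\dots,D^K$, read from right to left. Each level refers at random into the next. A level is too small to receive much of its larger neighbor through the backbone.

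The proof (Appendix B.1) chooses $D$ versions of each level so that, after $\ell$ attention layers, a level's activations depend on the choices in only $2^\ell$ levels. The number of versions is what makes the exponent exact. With many more, the construction would reveal the literals. With many fewer, the chains would reach too few of them.

For $A=0$ the theorem is the usual one-way communication bound for indexing. It is consistent with the narrow MQAR construction of [1], which permits non-causal convolutions.

## 5 Closing the Chain Recall Gap

### 5.1 Causal convolutions compute with a delay

The circuit simulation of [1] moves data in both directions. A causal model can do the same work if its workspace drifts forward as it computes.

**Lemma 5.1 (Delayed simulation).** Let $r$ be a power of two and $D\ge1$ an integer. Let $\mathcal C$ be a Boolean circuit of fan-in two, depth $\Delta\ge1$ and size $s$ (counting inputs and outputs) that maps $Dr$ words to $r$ words of the same length. There is a causal BaseConv model of width $O(s\Delta\log s/r)$ and depth $O(\Delta\log^2s)$ that takes one word per position and behaves as follows.

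For every $e\ge0$ with $r\mid e+1$, it evaluates $\mathcal C$ on the words at positions $e-Dr+1,\dots,e$. It writes the outputs at positions $e+r-1,\dots,e+2r-2$. Words before position $0$ are zero, and outputs beyond $N-1$ are dropped.

The width depends on the circuit size *per output word*. A narrow model can therefore process a long block, at the price of a delay proportional to its length.

### 5.2 Attention crosses the scales

We apply Lemma 5.1 at every dyadic scale $r$ to follow each chain until it has traveled a distance of about $Dr$. An attention layer then looks up the endpoint at the largest scale whose result has already been written. The farther away the endpoint lies, the larger that scale is. Each layer therefore squares the ratio of distance traveled to scale, up to a constant.

**Theorem 5.2 (Gated-convolution hybrids).** For $0\le A\le\log\log N$, there is a causal model of precision $\tilde O(1)$ that solves chain recall at every position of every input, for chains of any length. It consists of:

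- $\tilde O(1)$ BaseConv layers of width $\tilde O(N^{1/2^A})$, followed by
- $A$ attention layers of width $\tilde O(1)$, each followed by a token-wise ReLU network of size $\tilde O(1)$.

The attention may be softmax or hard.

**Corollary 5.3 (The exact tradeoff).** Let $0\le A\le\log\log N$. The least budget of a hybrid with $A$ attention layers that solves $k$-hop chain recall is
$$\tilde O(1)\quad\text{if }k<2^A,\qquad\qquad\tilde\Theta\big(N^{1/2^A}\big)\quad\text{if }k\ge2^A.$$
The same holds for the least width of a convolution-attention model whose depth and precision are bounded by a sufficiently large fixed power of $\log N$.

For each sufficiently large constant $c$, the least number of attention layers that solves unrestricted chain recall with budget $\log^cN$ is $\log\log N-\log\log\log N\pm O_c(1)$.

### 5.3 Recurrent backbones

With hard attention, the convolutions in Theorem 5.2 cannot be replaced by small recurrences.

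**Theorem 5.4 (Recurrent hybrids).** Suppose a model consists of recurrent layers followed by $A\ge1$ hard-attention layers, with arbitrary token-wise maps. Let $M\ge\log N$ bound the total number of bits of recurrent state, the number of bits per position, and the number of heads per layer. If the model solves chain recall on every input, then $M\ge c_0N^{1/(4A+1)}$ for an absolute constant $c_0>0$. In particular, $M=\tilde O(1)$ forces $A=\Omega(\log N/\log\log N)$.

## 6 Discussion and Conclusion

Causal gated convolutions need nearly linear width for a single lookup. Yet as a backbone for chain recall they are optimal, up to polylogarithmic factors, among all layers covered by Definition 2.1. Every attention head in the optimal hybrid performs exact-match recall, the operation that MQAR tests.

These results concern what models can represent. They do not show that training finds the construction, and the hidden logarithmic factors are large. The construction uses the position-dependent biases of BaseConv, and its convolutions keep a history that grows with $N$ during decoding. Whether Theorem 5.4 extends to softmax attention or to interleaved recurrences remains open.

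# Appendix

Appendix A covers related work and the sources of our techniques. Appendix B contains the proofs.

## A Extended Related Work

**Recall without attention.** MQAR, BaseConv and the simulation of circuits by gated convolutions come from [1]. The follow-up [2] proves lower bounds on recurrent state size and on BaseConv depth for MQAR.

**Multi-hop recall.** Sanford, Hsu and Telgarsky [3] give the doubling construction for a $k$-hop task. They also prove an $\Omega(\log k)$ depth bound, conditional on a conjecture about massively parallel computation. Chen, Peng and Wu [4] prove an unconditional size bound of $N^{2^{-4L}}$ for $L$-layer causal Transformers on a composition task in which the query steers every hop.

**Hybrids.** Ye et al. [5] extend [4] to hybrids with recurrent layers. Eitan, Yehudai and Maron [6] prove an $\Omega(\sqrt N)$ bound for two-function composition with one attention layer among recurrent layers. This corresponds to the case $A=1$ of our exponent. Other work separates recurrent hybrids from their components [9, 10]. We know of no earlier matching bounds for general $A$, and of no earlier causal construction of polylogarithmic width and depth that resolves all chains with $o(\log N)$ attention layers.

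**Techniques.** Our lower bound takes from [4] the view of attention as communication between blocks of growing size, and the idea of fixing messages one level at a time. Running many versions of a level against one fixed message also appears in [8]. We add a doubling schedule for fixing messages and a second-moment argument that loses only polynomial factors in $K$.

The dyadic scales in the upper bound follow the logarithmic method [11] and the dyadic MQAR algorithm of [1]. Theorem 5.4 uses the simulation of hard attention by Boolean circuits [15].

## B Details on Theoretical Analysis

### B.1 Proof of Theorem 4.1

Entropy is measured in bits. We use Pinsker's inequality in the form $\mathrm{TV}^2\le\mathrm{KL}/2$.

#### The distribution

Since $N^{1/K}\ge2$, we have $D\ge\max(1,N^{1/K}/3)$. Put $n_u=D^u$ for $0\le u\le K$, so that $\sum_un_u\le(D+1)^K\le N$. Place levels of sizes $n_K,\dots,n_0$, in this order, at the end of the sequence. Fill earlier positions with fixed literals. The key of each token is its position.

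Choose independent uniform functions $f_u:[n_u]\to[n_{u+1}]$ for $u<K$, and $f_K:[n_K]\to V$. Token $z$ of level $u<K$ refers to token $f_u(z)$ of level $u+1$. Token $z$ of level $K$ holds the literal $f_K(z)$. The answer at the last position is $f_K\circ\dots\circ f_0(1)$. Write $f_{>u}=(f_{u+1},\dots,f_K)$.

#### The messages

Let $X_t^\ell$ be the activations of level $t$ on entering attention layer $\ell+1$. For $\ell=A$, let it be the model's output on that level.

Let $P_t$ collect the messages into level $t$ from all backbone layers. By causality, $P_t$ is a function of $f_{>t}$.

For $t\le u$, cut the sequence at the left end of level $u$. Let $M_{t,u}^\ell$ collect the messages that attention layer $\ell+1$ sends across this cut to the positions of level $t$. Definition 2.1 and causality give three facts:

- **(a)** $X_t^0$ is a function of $f_t$ and $P_t$.
- **(b)** $M_{t,u}^\ell$ is a function of $X_t^\ell$ and $f_{>u}$.
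- **(c)** $X_t^{\ell+1}$ is a function of $X_t^\ell,\dots,X_u^\ell$, $M_{t,u}^\ell$ and $P_t$.

#### A grid of inputs

We build random transcripts $C_0,\dots,C_{K-1}$, starting from an empty $C_{-1}$. Stage $u$ has two steps.

First, given $(C_{u-1},f_{>u})$, draw $D$ independent copies $f_u^1,\dots,f_u^D$ from the conditional law of $f_u$. For $c=(c_0,\dots,c_u)\in[D]^{u+1}$, the *grid input of stage $u$* is
$$f[c]=(f_0^{c_0},\dots,f_u^{c_u},f_{>u}).$$
Write $X[c]$ and $M[c]$ for activations and messages on this input.

Second, form $C_u$ by appending the following to $C_{u-1}$:

1. the $D$ copies;
2. the message $P_u$;
3. for each $0\le\ell<A$ with $t=u-2^\ell\ge0$, the table of $M_{t,u}^\ell[c]$ over all $(c_t,\dots,c_{u-1})$, with the other coordinates of $c$ set to $1$.

If attention layer $\ell+1$ has cost $b$, its table has $D^{u-t}n_tb=n_ub$ bits. Items 2 and 3 therefore take at most $n_uB$ bits together.

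By construction, $(C_{u-1},f_u^{c_u},f_{>u})$ has the same law as $(C_{u-1},f_u,f_{>u})$. Iterating gives, for fixed $c$ and $-1\le v\le u$,
$$(C_v,f_{v+1}^{c_{v+1}},\dots,f_u^{c_u},f_{>u})\ \overset{\text{law}}{=}\ (C_v,f_{>v}).\tag{2}$$
Taking $v=-1$ shows that every grid input has the original distribution. Equation (2) also shows that identities *persist*: an almost sure identity between $C_v$ and the grid inputs of stage $v$ also holds almost surely for the grid inputs of later stages.

**Lemma B.1 (Locality).** Let $0\le\ell\le A$. At every stage $u\ge t+2^\ell-1$, the activations $X_t^\ell[c]$ are almost surely a fixed function of $C_{t+2^\ell-1}$ and $c_t,\dots,c_{t+2^\ell-1}$.

*Proof.* Induct on $\ell$. For $\ell=0$, both $f_t^{c_t}$ and $P_t$ are recorded in $C_t$. Apply (a) and persistence.

Assume the claim for $\ell<A$. Put $R=2^\ell$ and $v=t+R$, and consider a stage $u\ge t+2R-1$, so that $u\ge v$. At stage $v$, the hypothesis says that $X_t^\ell[c]$ depends on $c$ only through $c_t,\dots,c_{v-1}$. By (b), the table entry with that index equals $M_{t,v}^\ell[c]$ for every $c$. This identity persists to stage $u$, as does the correctness of the recorded $P_t$.

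By the hypothesis again, $X_t^\ell[c],\dots,X_v^\ell[c]$ are determined by $C_{t+2R-1}$ and $c_t,\dots,c_{t+2R-1}$. Now apply (c). ∎

Taking $t=0$ and $\ell=A$, we find that at stage $K-1$ the prediction on $f[c]$ is a function of $(C_{K-1},c)$.

#### The transcript reveals little

For $0\le u\le K$, let $p_{u,z}$ be the conditional law of $f_u(z)$ given $(C_{u-1},f_{>u})$. Let $\delta_u(z)$ be its total variation distance from uniform. Put $\eta=\sqrt{B/D}$.

**Lemma B.2 (Information).** $\mathbb E\|\delta_u\|_2^2\le un_u\eta^2/2$.

*Proof.* Define $I_u=I(C_u;f_{>u})$, so $I_{-1}=0$, and
$$J_u=H(f_u)-H(f_u\mid C_{u-1},f_{>u}).$$
Since $f_u$ and $f_{>u}$ are independent, the chain rule gives
$$I_{u-1}=I(C_{u-1};f_{>u})+J_u.$$
For $u<K$, each copy has the marginal law of $f_u$, and the copies are independent given $(C_{u-1},f_{>u})$. Hence
$$I(f_u^1,\dots,f_u^D;f_{>u}\mid C_{u-1})\le DH(f_u)-DH(f_u\mid C_{u-1},f_{>u})=DJ_u.$$
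Adding the recorded messages,
$$I_u\le I(C_{u-1};f_{>u})+DJ_u+n_uB\le DI_{u-1}+n_uB.$$
So $I_u\le(u+1)n_uB$, and $J_u\le I_{u-1}\le un_u\eta^2$ for all $u\le K$. Subadditivity of entropy gives $\sum_z\mathbb E\,\mathrm{KL}(p_{u,z}\|\mathrm{unif})\le J_u$. Pinsker's inequality finishes the proof. ∎

#### The chains spread out

Let $\mu_u(z)$ be the fraction of $c\in[D]^u$ with $f_{u-1}^{c_{u-1}}\circ\dots\circ f_0^{c_0}(1)=z$. This is a probability vector on $[n_u]$ determined by $C_{u-1}$.

**Lemma B.3 (Spreading).** For $0\le u\le K$ there is a vector $\nu_u$, determined by $C_{u-1}$, with $0\le\nu_u\le\mu_u$ and
$$\mathbb E\|\nu_u\|_2^2\le\frac{u+1}{n_u},\qquad \mathbb E\langle\nu_u,\delta_u\rangle\le u\eta,\qquad 1-\mathbb E\|\nu_u\|_1\le\sum_{v=1}^{u-1}\Big(v\eta+\frac1D\Big).$$

*Proof.* The second bound follows from the first. Indeed, Cauchy–Schwarz and Lemma B.2 bound the inner product by $\sqrt{u(u+1)/2}\,\eta\le u\eta$.

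Start with $\nu_0=\mu_0$. Given $\nu_u$ with $u<K$, set
$$\theta(z,y)=\min\Big\{1,\frac1{n_{u+1}p_{u,z}(y)}\Big\},$$
with $\theta=1$ when the denominator vanishes. For $a\in[D]$ define a vector on $[n_{u+1}]$ by
$$g_a(y)=\sum_z\nu_u(z)\,\theta(z,y)\,\mathbf 1\big[(f_u^a)^{-1}(y)=\{z\}\big].$$
Let $g=\frac1D\sum_ag_a$. Then $0\le g\le\mu_{u+1}$.

*Second moment.* Condition on $(C_{u-1},f_{>u})$. The $g_a$ are then independent and identically distributed. Each $y$ receives mass from at most one $z$, so $\|g_a\|_2\le\|\nu_u\|_2$. The definition of $\theta$ makes the conditional mean of $g_a(y)$ at most $1/n_{u+1}$. Expanding the square,
$$\mathbb E\|g\|_2^2\le\frac{\mathbb E\|\nu_u\|_2^2}D+\frac1{n_{u+1}}\le\frac{u+2}{n_{u+1}}.$$

*Lost mass.* The conditional mean of $1-\theta(z,f_u^a(z))$ is
$$\sum_y\big(p_{u,z}(y)-1/n_{u+1}\big)_+=\delta_u(z).$$
So the factor $\theta$ removes expected mass at most $u\eta$.

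Mass is also removed when $z$ shares its image with another point. Since $\nu_u\le\mu_u$, this expected loss is at most the probability that the chain of a random grid input has such a collision at level $u$. By (2), that input has the original distribution. The probability is therefore at most $(n_u-1)/n_{u+1}$, which is at most $1/D$ and is zero for $u=0$.

Finally, put $\nu_{u+1}=\mathbb E[g\mid C_u]$. This keeps the expected mass and the bound by $\mu_{u+1}$. By Jensen's inequality it does not increase the second moment. ∎

#### Conclusion of the proof

Choose $c\in[D]^K$ uniformly and independently of everything else. By (2), the success probability on $f[c]$ is the one we must bound. Given $(C_{K-1},c)$, both the prediction and the endpoint $z$ of the chain in level $K$ are fixed, while $f_K(z)$ has law $p_{K,z}$. Thus
$$\Pr[\text{correct}]-\frac1{|V|}\le\mathbb E\langle\mu_K,\delta_K\rangle\le\mathbb E\langle\nu_K,\delta_K\rangle+1-\mathbb E\|\nu_K\|_1\le\frac{K(K+1)}2\eta+\frac{K-1}D.$$
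Since $1/D\le\eta$ and $(K-1)(K-2)\ge0$, this is at most $K^2\eta$. ∎

### B.2 Primitives and proof of Lemma 5.1

**Primitives.** One causal BaseConv layer can perform any of the following, chosen separately for each output channel.

- *A linear combination of channels plus a position-dependent constant:* take $h=0$ and $b_2=1$.
- *A nonnegative delay:* take $W=0$, $b_1=1$, $b_2=0$, and let $h$ be a unit impulse at the desired lag.
- *Multiplication by another channel or by a position-dependent mask:* take $b_2=0$, let $h$ be the impulse at lag $0$, and supply the multiplier through $W$ or $b_1$.

We describe the model on an infinite sequence. By causality, truncating it to $N$ positions does not change the values there.

**Normal form.** Insert copying trees so that every gate has fan-out at most two. The circuit now has $O(s)$ wires and depth $O(\Delta\log s)$. Store its live wires in an array of $S=O(s)$ cells, where $S\ge2s$ is a power of two large enough to leave spare cells.

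The circuit runs in $T=O(\Delta\log s)$ rounds. Each round permutes the cells and then applies a fixed map $\{0,1\}^2\to\{0,1\}^2$ to each consecutive pair. The last round places the outputs in any cells we prescribe.

**Frames.** Let $m$ be the largest power of two with $2(m-1)T\le r-1$. Then $r/(4T)\le m\le r$. Store the array in a *frame* of $m$ consecutive positions with $w=S/m\ge2$ channels. The high bits of a cell index give its offset in the frame, and the low bits give its channel.

There is one frame for each $e$, initially at $[e,e+m-1]$. The frames are disjoint and will always move by equal amounts. They therefore remain disjoint and can be controlled by fixed masks. We keep all values outside the frames equal to zero.

**Loading.** For $0\le a<Dr/m$, copy the input to a separate group of channels and delay it by $(a+1)m-1$. This brings the $a$-th length-$m$ segment of the window, counted from the right, onto the frame. Mask out all other positions. The groups fit in $w$ channels because $S$ exceeds the number of input bits.

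**One round.** By Beneš's theorem [12], any permutation of the cells is a product of $2\log S-1$ stages. A stage swaps selected pairs of cells whose indices differ in one specified bit. Each bit is specified at most twice.

For a channel bit, a stage needs only masks and linear combinations. For offset bit $j$, each cell must move by $-2^j$, $0$ or $2^j$ within the frame. Make three masked copies, one for each case. Delay them by $0$, $2^j$ and $2^{j+1}$ respectively, and add them. This performs the stage and advances the frame by $2^j$. A whole permutation advances it by at most $2(m-1)$.

The two cells of a consecutive pair share a position. Each output bit of a pair map is a multilinear polynomial in two channels with position-dependent coefficients, so the maps take $O(1)$ layers.

**Unloading.** After $T$ rounds the frame has advanced by some $\tau\le2(m-1)T\le r-1$. Arrange for output word $am+o$, with $0\le o<m$, to sit at offset $o$ of channel group $a$. Delay group $a$ by $r-1+am-\tau\ge0$ and add the groups. Their supports are disjoint, and word $am+o$ arrives at position $e+r-1+am+o$.

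The width is $O(w)=O(sT/r)$ and the depth is $O(T\log s)$. All parameters and activations are bounded integers. ∎

### B.3 Proofs of Theorem 5.2 and Proposition 3.2

**Records.** A *scale* is a power of two $r\le N$. For each token $i$ and scale $r$, we keep a record $R(i,r)$ at position $i+2(r-1)$, if that position exists. Each scale has its own channels. A record holds a presence bit, the key of $i$, and a *target*, marked as a literal or a key.

The records have *reach $\rho$* if the target of every $R(i,r)$ is either $\mathrm{ans}(i)$ or the key of a token $j$ on the chain of $i$ with
$$i-j\ge\rho r.$$

**The backbone gives reach $\rho_0=4\lceil N^{1/2^A}\rceil$.** In this subsection put $D=\rho_0+1$. Consider a circuit that receives a window of $Dr$ tokens. For each of the last $r$ tokens, it follows the chain until it finds a literal or a key not defined in the window. It outputs this as the target.

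Such a circuit has size $\tilde O(Dr)$ and depth $\tilde O(1)$. Initialize each target to the token's content. Then repeat the following $\lceil\log(Dr)\rceil$ times: every target that is a key defined in the window is replaced by the current target of that key's token.

Each repetition is a batch of dictionary lookups. To implement it, sort the definitions and requests by key, with definitions first [13]. Copy each definition along its run of equal keys by a prefix circuit [14], and sort the requests back.

Apply Lemma 5.1 to this circuit. It writes the record of each $i\in[e-r+1,e]$ at position $i+2(r-1)$. An unresolved target belongs to a token $j\le e-Dr$, so $i-j\ge(D-1)r=\rho_0r$. Running all scales in parallel takes width $\tilde O(D)$ and depth $\tilde O(1)$.

**Exact-match lookups.** Each attention layer has one head for each pair of scales $(r,r')$. The head's query $q\in\{\pm1\}^\kappa$ encodes the target key of the scale-$r$ record at the current position. If that record is absent or its target is a literal, the result is ignored.

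The head's key vector at a position encodes the key of the scale-$r'$ record there, and is zero if there is none. Its value consists of this key vector and that record's target.

Keys are distinct, so at most one position matches. A match has inner product $\kappa$ with $q$. Every other position has inner product at most $\kappa-2$. A hard head therefore returns the match if it is visible, and comparing keys detects whether it is.

For softmax, give a key vector $k$ the weight $2^{\lambda(\langle q,k\rangle+\kappa)}$, where $\lambda=\lceil\log(\kappa N)\rceil$. These weights are positive integers of $O(\log^2N)$ bits. If a match is visible, all other positions together have normalized weight at most $N2^{-2\lambda}\le1/(4\kappa)$. The returned key vector $\bar k$ then satisfies $\langle q,\bar k\rangle\ge\kappa-1/2$, and each target bit is within $1/8$ of its true value. If no match is visible, $\langle q,\bar k\rangle\le\kappa-2$.

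These gaps survive rounding at precision $\tilde O(1)$. A ReLU network of size $\tilde O(1)$ can thus detect the match and recover its target exactly. For the inner product it uses $ab=|a+b|-1$, valid for $a=\pm1$ and $|b|\le1$.

**One attention layer turns reach $\rho$ into reach $\rho^2/4$.** Suppose the target of $R(i,r)$ is the key of $j$. The token-wise network replaces it by the target of $R(j,r^*)$, where $r^*$ is the largest scale at which a match is visible.

Let $r'$ be the largest power of two with $2(r'-1)\le i-j$. This is a scale, and maximality gives $r'>(i-j)/4$. The record $R(j,r')$ lies at position $j+2(r'-1)\le i$, so it is visible from $R(i,r)$. Hence $r^*\ge r'$.

The new target is either $\mathrm{ans}(j)=\mathrm{ans}(i)$ or the key of a token $j'$ on the chain with
$$i-j'\ge j-j'\ge\rho r^*\ge\frac{\rho(i-j)}4\ge\frac{\rho^2}4\,r.$$

After $A$ layers the reach is $4(\rho_0/4)^{2^A}\ge4N$. No two tokens are that far apart, so every target is a literal. Position $i$ outputs the target of $R(i,1)$, which is stored at $i$. This proves Theorem 5.2. ∎

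For Proposition 3.2, omit the backbone, use only scale $1$, and initialize each target to the token's content. After $a$ layers, a target is either the answer or the key exactly $2^a$ hops along the chain. If $k<2^A$, only the first case is possible after $A$ layers. ∎

### B.4 Proof of Corollary 5.3

The upper bounds follow from Proposition 3.2, Theorem 5.2 and (1). If $k\ge2^A$, Theorem 4.1 with $\varepsilon=1/2$ gives
$$B\ge\frac{N^{1/2^A}}{12\cdot16^A}\ge\frac{N^{1/2^A}}{12\log^4N}.$$
Equation (1) converts this into the bound on width.

For the last statement, let $N$ be large. Taking $A=\lceil\log(\log N/\log\log N)\rceil$ gives $N^{1/2^A}\le\log N$, so budget $\tilde O(1)$ suffices. Conversely, suppose $A\le\log\log N$ and $B\le\log^cN$. The displayed bound gives $N^{1/2^A}\le\log^{c+5}N$, and hence
$$2^A\ge\frac{\log N}{(c+5)\log\log N}.\qquad∎$$

### B.5 Proof of Theorem 5.4

We use the following consequence of Boppana's theorem [16]. If an unbounded fan-in AND/OR/NOT circuit of size $S\ge2$ and depth $\Delta$ (not counting negations) computes the parity of $q$ bits, then $q\le(C\log S)^\Delta$ for an absolute constant $C$.

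Put $n=4M$ and $m=\lfloor(N-1)/(2n)\rfloor-1$. We may assume $m\ge1$ and $A\le\log N$, since otherwise the bound is immediate.

**The inputs.** After fixed padding, place blocks $0,\dots,m$ from left to right. Block $t$ has tokens $(t,z,b)$ for $z\in[n]$ and $b\in\{0,1\}$. Token $(0,z,b)$ holds the literal $b$. For $t\ge1$, block $t$ is specified by $x_t\in\{0,1\}^n$, and its token $(t,z,b)$ refers to $(t-1,z,b\oplus x_t(z))$. The last token refers to $(m,z,0)$ for some $z$. Its answer is $\bigoplus_tx_t(z)$.

**Fixing the recurrent states.** Choose the $x_t$ independently and uniformly. Let $\sigma_t$ be the joint state of all recurrent layers after block $t$. It is a function of $\sigma_{t-1}$ and $x_t$.

Conditioning on $\sigma=(\sigma_0,\dots,\sigma_m)$ imposes a separate constraint on each $x_t$. So the $x_t$ remain independent, and
$$H(x_t\mid\sigma)=H(x_t\mid\sigma_{t-1},\sigma_t)\ge n-M.$$
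Let $\pi_{t,z}=\Pr[x_t(z)=1\mid\sigma]$. By subadditivity and Pinsker's inequality, the mean of $(\pi_{t,z}-\frac12)^2$ over $\sigma$ and uniform $z$ is at most $M/(2n)=1/8$.

Draw two copies $x_t^0,x_t^1$ of each $x_t$, independently given $\sigma$. They differ at $z$ with probability $\frac12-2(\pi_{t,z}-\frac12)^2$, which averages at least $1/4$. We can therefore fix $\sigma$, $z$ and the copies so that they differ at $z$ in at least $m/4$ blocks.

For $y\in\{0,1\}^m$, use $x_t^{y_t}$ in block $t$. All these inputs have the same boundary states $\sigma$. After the recurrent layers, the word at each position therefore depends on at most one bit of $y$. The answer is a parity of at least $m/4$ bits of $y$, or its negation.

**Simulating the attention.** Represent each layer by the indicators "position $i$ holds word $a$". The new word at $i$ is determined by its old word and the position and word selected by each head. There are at most $2^M(N2^M)^M=2^{O(M^2)}$ such choices.

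A given choice occurs exactly when the named words are present and, for each head, no visible position holds a word that would beat the named selection. This is an AND of old indicators and their negations. Each new indicator is an OR of such ANDs.

The answer is thus computed by a circuit of depth $2A$ and size $2^{O(M^2)}$. Boppana's theorem gives $m/4\le(C'M^2)^{2A}$. Since $N\le8M(m+2)$, we obtain $N\le(C''M)^{4A+1}$ for an absolute constant $C''$. ∎
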